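# Hardness of Conforti's Subtree Relaxation for Mixed-Integer Bipartite Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S(G,I)$ be the set of vectors that satisfy $x_u+x_v\ge b_{uv}$ on the edges of a bipartite graph $G$ and are integral on $I$, and let $k$ be the least common denominator of $b$. Conforti conjectured that the hulls of the subtrees of $G$ describe $\operatorname{conv}S(G,I)$, and Ferudun disproved this for $k\ge3$. These hulls still define a relaxation $R$, and we ask whether one can compute with it. For every fixed $k\ge3$, membership in $R$ is coNP-complete, and $R$ can have extension complexity $2^{\Omega(N/\log N)}$ on $N$-vertex instances whose hull has a formulation of size $O(N)$. The same holds if trees are replaced by any proper minor-closed class containing the forests. For every graph $H$ on $n$ vertices we also construct an instance with $k=|I|=4n$ on which $R$ closes exactly the fraction $1/\chi_f(H)$ of the integrality gap. So when $k$ is part of the input, the improvement of $R$ over the linear relaxation is NP-hard to approximate within $k^{1-\varepsilon}$. A factor $\min\{k,|I|\}$ is achievable in polynomial time.

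## 1 Introduction

An *instance* consists of a bipartite graph $G=(U\cup V,E)$, a set $I$ of *integral* vertices and a vector $b\in\mathbb Q^E$. The remaining vertices are *continuous*. Put
$$P(G)=\{x: x_u+x_v\ge b_{uv}\ (uv\in E)\},\qquad S(G,I)=\{x\in P(G): x_v\in\mathbb Z\ (v\in I)\}.$$
The *denominator parameter* $k$ is the least common denominator of $b$. An instance is *normalised* if each integral vertex is pendant and its neighbour is continuous. For a subgraph $K$, the set $S(K)\subseteq\mathbb R^{U\cup V}$ is defined by the edges and integral vertices of $K$ alone. Let $\mathcal T$ consist of the subtrees whose leaves are precisely their integral vertices. The *subtree relaxation* is
$$R=P(G)\cap\bigcap_{T\in\mathcal T}\operatorname{conv}S(T).$$

Conforti [Con08] conjectured that the subtree hulls describe $\operatorname{conv}S(G,I)$, which would have put membership in the hull in coNP. He observed that the case $k=2$ follows from [CGZ07]. Ferudun [Fer26] gave unicyclic counterexamples for all $k\ge3$, and asked whether other small subgraphs, such as those with at most one cycle, can replace trees.

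The hull itself is tractable. Conforti, Di Summa, Eisenbrand and Wolsey [CDEW09] gave an extended formulation of size $O(k(|U|+|V|+|E|))$; see also [CWZ10]. Zambelli [Zam26] recently showed that one can optimize over the hull in strongly polynomial time for arbitrary $b$.

The counterexamples make $R$ a polyhedron in its own right. It lies between two tractable polyhedra, and it is an intersection of tractable polyhedra. *Is $R$ tractable?* We show that it is not, unless $\mathrm P=\mathrm{NP}$.

Our first theorem also covers the larger subgraphs suggested in [Fer26]. For a class $\mathcal C$ of graphs, let $R_{\mathcal C}$ be the intersection of $\operatorname{conv}S(K)$ over all subgraphs $K$ of $G$ that belong to $\mathcal C$. The class of forests gives $R$ (Lemma 2.1).

**Theorem 1.1.** *Fix $k\ge3$ and a proper minor-closed class $\mathcal C$ containing all forests. From a graph $H$ on $[n]$ one can construct in polynomial time a normalised instance and an affine map $w\mapsto x(w)$ such that, for $w\in[0,1]^n$,*
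$$x(w)\in R_{\mathcal C}\iff w(X)\le1\ \text{ for every stable set } X \text{ of } H.$$
*The instance has denominator parameter $k$, maximum degree at most $k+2$, and $O(n+|E(H)|)$ vertices. Consequently, for normalised instances with this $k$:*

*(a) membership in $R_{\mathcal C}$ is coNP-complete, and linear optimization over $R_{\mathcal C}$ is NP-hard under Turing reductions;*

*(b) for infinitely many $N$ there is an $N$-vertex instance for which every linear extended formulation of $R_{\mathcal C}$ has $2^{\Omega(N/\log N)}$ inequalities, while $\operatorname{conv}S(G,I)$ has one with $O(N)$.*

Our second theorem concerns the bound that $R$ provides. For an affine objective, let $z_P\le z_R\le z_S$ be its minima over $P(G)$, $R$ and $S(G,I)$. Write $\chi_f$ for the fractional chromatic number.

**Theorem 1.2.** *From a graph $H$ on $[n]$ one can construct in polynomial time a normalised instance with $k=|I|=4n$, and an objective, such that*
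$$z_P=0,\qquad z_R=\frac1{\chi_f(H)},\qquad z_S=1.$$
*Consequently, for every $\varepsilon>0$ it is NP-hard to approximate $z_R-z_P$ within a factor $k^{1-\varepsilon}$, even for normalised instances with $k=|I|$.*

The exponent is best possible, by the following complement.

**Proposition 1.3.** *If $I\ne\emptyset$ and $z_P$ is finite, then $z_S-z_P\le\min\{k,|I|\}\,(z_R-z_P)$.*

Thus the efficiently computable number $z_S-z_P$ approximates $z_R-z_P$ within $\min\{k,|I|\}$. Taking $H$ complete shows that this factor is tight up to a factor of $4$.

These results have a meaning for general mixed-integer programs. A set of constraints of $P(G)$ is linearly independent exactly when its edges form a forest. So $R$ is the intersection of the corner relaxations of all bases, feasible or not. Intersections of corner polyhedra go back to Bell and Fisher [BF75], and Andersen, Cornuéjols and Li [ACL05] showed that basic relaxations yield all split cuts. By Theorem 1.1, optimizing over this intersection is NP-hard even for a totally unimodular matrix with two nonzeros per row and a right-hand side in $\frac13\mathbb Z$.

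Both constructions use the same principle. Each vertex of $H$ is represented by a path in $G$, and the paths of adjacent vertices together contain a cycle. The hull can use all the paths at once, but a tree can use only a stable set of them.

## 2 Preliminaries

### 2.1 Coordinates and forests

We identify $x$ with the vector $y$ given by $y_u=x_u$ on $U$ and $y_v=-x_v$ on $V$. An edge $e=uv$ with $u\in U$ has *slack* $\sigma_e=y_u-y_v-b_e$, and we put $\beta_e=kb_e$. We write $[\,\cdot\,]$ around a statement for its indicator.

**Lemma 2.1.** *$R$ is the intersection of $\operatorname{conv}S(K)$ over all forests $K\subseteq G$.*

*Proof.* By [Fer26, Proposition 2.4], the hull of a forest $K$ is the intersection of $P(K)$ with the hulls of the members of $\mathcal T$ contained in $K$. So it contains $R$. Conversely, single edges and members of $\mathcal T$ are forests. ∎

### 2.2 Profiles

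A *profile* is a nonincreasing function $g:\mathbb Z\to\mathbb R$ with $g(r+k)=g(r)-1$. Its *mean* is $\frac1k\sum_{r=0}^{k-1}g(r)$. It is *flat* if $g(0)=\dots=g(k-1)$. We use the formulation of [CDEW09] in the following form.

**Lemma 2.2** ([Fer26, Proposition 5.5]). *A point $y$ lies in $\operatorname{conv}S(K)$ if and only if there are profiles $g_v$ $(v\in V(K))$ with means $y_v$, flat for $v\in I$, such that*
$$g_u(r)\ge g_v(r-\beta_{uv})\qquad(uv\in E(K),\ u\in U,\ r\in\mathbb Z).\tag{1}$$

For any profiles with means $y$, periodicity gives
$$\sum_{r=0}^{k-1}\bigl(g_u(r)-g_v(r-\beta_{uv})\bigr)=k\sigma_{uv}(y).\tag{2}$$

## 3 Fixed denominator and stable sets

Fix $k\ge3$ and $\mathcal C$. Every graph is a minor of a complete bipartite graph, so we can fix $q$ with $K_{q,q}\notin\mathcal C$.

**Definition 3.1.** Let $H$ be a graph on $[n]$.

*Positions.* Each $i\in[n]$ has a *block* of positions. It begins with a blank position. For each edge $e$ at $i$ it continues with $q^2$ consecutive positions labelled $(e,\mu,\nu)$, where $\mu,\nu\in[q]$. These are ordered lexicographically by $(\mu,\nu)$ if $i$ is the smaller end of $e$, and by $(\nu,\mu)$ otherwise. Concatenate the blocks and number the positions $1,\dots,m$. Every label occurs twice.

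*Spine.* For $\tau\in\{0,1\}$ take continuous vertices $u_j^\tau\in U$ $(1\le j\le m)$ and $v_j^\tau\in V$ $(0\le j\le m)$. Add edges $v_{j-1}^\tau\to u_j^\tau\to v_j^\tau$ with $b=0$; the arrows serve only to order the spine. Identify $v_j^0$ with $v_j^1$ when $j=0$ or $j$ ends a block. The directed paths from $v_0$ to $v_m$ are then the paths $\Gamma_X$, $X\subseteq[n]$, where $\Gamma_X$ has $\tau=1$ exactly in the blocks of $X$.

*Bounds.* Let $a$ be a spine vertex and $0\le\rho<k$. To *attach the bound* $(a,\rho)$, add a continuous *hub* $z$ on the side opposite to $a$. Add the edge $az$, with $\beta_{az}=\rho+1$ if $a\in U$ and $\beta_{az}=-\rho$ if $a\in V$. Add an integral vertex $z'$ adjacent only to $z$, with $b_{zz'}=0$.

Put $Z=\{0,\dots,k-1\}\setminus\{1,2\}$. Attach $(a,\rho)$ for every spine vertex $a$ and every $\rho\in Z$, and call the resulting edges $az$ the *side edges* of $a$. Attach also the *start bound* $(v_0,2)$ and the *end bound* $(v_m,1)$. Finally, whenever positions $j\ne j'$ have the same label, let $(u_j^1,0)$ and $(u_{j'}^1,0)$ share their hub and its pendant vertex.

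The instance is normalised, and its size and degrees are as in Theorem 1.1. Some edge has $\beta=1$, so the denominator parameter is $k$.

To define $x(w)$, put $\epsilon=1/(12kn(m+2))$. For a spine vertex $a$ and $0\le r<k$, put $\gamma_a(r)=-r/k+6n\epsilon\,h_a(r)$, where $h_a$ is as follows.

| $a$ | $h_a(1)$ | $h_a(2)$ | $h_a(r)$, $r\in Z$ |
|---|---|---|---|
| $u_j^\tau$ | $-j$ | $j$ | $0$ |
| $v_j^\tau$ | $-j-1$ | $j$ | $-1$ |

Let $w_a=w_i$ if $a=u_j^1$ and $j$ is the blank position of block $i$. Let $w_a=0$ for all other spine vertices. The $y$-coordinates of $x(w)$ on the spine are
$$y_a=\frac1k\Bigl(\sum_{r=0}^{k-1}\gamma_a(r)-\epsilon w_a\Bigr).$$
For the bound $(a,\rho)$, put $y_z=y_{z'}=\gamma_a(\rho)-[a\in U]$, and add $\epsilon$ to both in the case of the end bound. A shared hub receives the value $-1$ from both of its bounds.

Write the profile of a spine vertex as $g_a(r)=\gamma_a(r)+\epsilon\xi_a(r)$ for $0\le r<k$. It has mean $y_a$ exactly when
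$$\textstyle\sum_r\xi_a(r)=-w_a.\tag{3}$$
Define
$$(\operatorname{in}a,\operatorname{out}a)=\begin{cases}(\xi_a(1),-\xi_a(2))&a\in U,\\(-\xi_a(2),\xi_a(1))&a\in V.\end{cases}$$

**Lemma 3.2.**

*(i) If $|\xi_a(r)|\le3n$ for all $r$, then $\gamma_a+\epsilon\xi_a$ extends to a profile.*

*(ii) Let the hub $z$ of $(a,\rho)$ have the flat profile with mean $y_z$. Then (1) for $az$ is equivalent to $\xi_a(\rho)\ge0$ if $a\in U$, and to $\xi_a(\rho)\le0$ if $a\in V$. The exception is the end bound, which reads $\operatorname{out}v_m\le1$. The start bound reads $\operatorname{in}v_0\ge0$.*

*(iii) For a spine edge $a\to a'$, condition (1) implies $\operatorname{in}a'\ge\operatorname{out}a$. The converse holds if $|\xi_a|,|\xi_{a'}|\le3n$.*

*Proof.* (i) Each value differs from $-r/k$ by at most $\epsilon(6n(m+1)+3n)\le1/(2k)$.

(ii) Let $a\in U$. On the period $\rho-k<r\le\rho$, condition (1) says $g_a(r)\ge y_z+1$. By monotonicity this is equivalent to $g_a(\rho)\ge y_z+1$. For $a\in V$ it says $g_a(r+\rho)\le y_z$ for $0\le r<k$, that is, $g_a(\rho)\le y_z$.

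(iii) The vector $h_{u_j}-h_{v_{j-1}}$ is $0$ at $r=1$ and $1$ elsewhere. The vector $h_{u_j}-h_{v_j}$ is $0$ at $r=2$ and $1$ elsewhere. In the coordinate where the difference is $0$, (1) is the stated inequality. In the others it reads $6n+\xi_u(r)-\xi_v(r)\ge0$. ∎

**Lemma 3.3.** *If $x(w)\in R_{\mathcal C}$ and $X$ is stable, then $w(X)\le1$.*

*Proof.* Let $T$ consist of $\Gamma_X$ and all bounds attached to its vertices, including their pendant edges. As $X$ is stable, no shared hub is used twice. So $T$ is a tree, and Lemma 2.2 provides profiles on $T$.

Each edge $zz'$ has slack $0$. By (1) and (2), $g_z=g_{z'}$, so $g_z$ is flat. Lemma 3.2(ii) and (3) now give $\operatorname{out}a\ge\operatorname{in}a+w_a$ for every $a$ on $\Gamma_X$. Chaining these inequalities by Lemma 3.2(iii) gives
$$1\ge\operatorname{out}v_m\ge\operatorname{in}v_0+w(X)\ge w(X).\qquad∎$$

**Lemma 3.4.** *If $w\in[0,1]^n$ and $w(X)\le1$ for all stable $X$, then $x(w)\in R_{\mathcal C}$.*

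*Proof.* Let $K\subseteq G$ with $K\in\mathcal C$. Call a spine vertex *active* if all its side edges lie in $K$.

We claim that if $\Gamma_X\subseteq K$ and all its vertices are active, then $X$ is stable. Suppose that $e=ii'$ with $i<i'$ has both ends in $X$. For each $\mu$, contract the subpath of $\Gamma_X$ in block $i$ that spans the positions $(e,\mu,\cdot)$. For each $\nu$, contract the subpath in block $i'$ that spans the positions $(e,\cdot,\nu)$. The shared hubs join each of the first $q$ vertices to each of the second $q$. So $K_{q,q}$ is a minor of $K$, a contradiction.

Now define values along the spine. Put $\operatorname{in}v_0=0$. For $a\ne v_0$, let $\operatorname{in}a$ be the maximum of $-n$ and the numbers $\operatorname{out}a'$ over the spine edges $a'\to a$ in $K$. Put
$$\operatorname{out}a=\begin{cases}\operatorname{in}a+w_a&\text{if } a \text{ is active},\\-n&\text{otherwise.}\end{cases}$$
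Every directed path has $w$-weight at most $n$, so all these values lie in $[-n,n]$. They determine $\xi_a(1)$ and $\xi_a(2)$.

If $a$ is active, put $\xi_a=0$ on $Z$; then (3) holds. Otherwise choose one $\rho\in Z$ whose side edge is missing from $K$. Put $\xi_a=0$ on $Z\setminus\{\rho\}$ and determine $\xi_a(\rho)$ from (3). Its absolute value is at most $2n+1\le3n$.

Give all hubs and integral vertices flat profiles. By Lemma 3.2, every edge of $K$ satisfies (1), provided that $\operatorname{out}v_m\le1$. To check this, trace the recursion back from $v_m$. Either we meet a value $-n$, and then $\operatorname{out}v_m\le-n+n=0$. Or we reach $v_0$ along a path $\Gamma_X\subseteq K$ of active vertices, and then $\operatorname{out}v_m=w(X)\le1$ by the claim. So $x(w)\in\operatorname{conv}S(K)$. ∎

*Proof of Theorem 1.1.* Lemmas 3.3 and 3.4 give the equivalence.

(a) For an integer $t\ge1$, the point $x(\frac1t\mathbf 1)$ lies in $R_{\mathcal C}$ exactly when $H$ has no stable set of size $t+1$. So membership is coNP-hard. A subgraph $K\in\mathcal C$ certifies non-membership. Indeed, $K\in\mathcal C$ can be tested in polynomial time [RS95, RS04], and Lemma 2.2 is a linear system of polynomial size.

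The same lemma shows that $R_{\mathcal C}$ is described by inequalities of polynomial encoding length. For such polyhedra, separation reduces to optimization [GLS88, Chapter 6]. So optimization is NP-hard.

(b) Suppose that $R_{\mathcal C}$ has an extended formulation with $s$ inequalities. Then
$$A=\{w\ge0:w(X)\le1\text{ for all stable }X\}\subseteq[0,1]^n$$
has one with $s+2n$. By antiblocking duality [Ful72], the stable set polytope of $H$ is $\{p\ge0:\max_{w\in A}p^\top w\le1\}$. Replacing the maximum by its linear programming dual gives a formulation of this polytope with $s+3n+1$ inequalities.

Göös, Jain and Watson [GJW18, Theorem 1 and the remark after it] give bounded-degree graphs whose stable set polytopes need $2^{\Omega(n/\log n)}$ inequalities. For these graphs our instance has $N=\Theta(n)$ vertices. Its degrees are bounded, so Lemma 2.2 describes its hull with $O(N)$ inequalities. ∎

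## 4 Growing denominator and fractional colourings

Let $H$ be a graph on $[n]$ and put $k=4n$. In this section we use the scaled coordinates $Y=ky$. An edge then requires $Y_u-Y_v\ge\beta_{uv}$, and integral vertices take values in $k\mathbb Z$.

**Definition 4.1.** The *gadget* has the following *nodes*: a centre $o$, sources $s_i$ and sinks $t_i$ for $i\in[n]$, and a crossing $(i,j)$ for each edge $ij$ of $H$ with $i<j$. Each node $a$ stands for two vertices $a^+\in U$ and $a^-\in V$, joined by a *node edge* with $\beta=0$. The integral vertices are the $s_i^+$ and the $t_i^-$.

*Route $i$* visits, in this order:

- the source $s_i$;
- the crossings $(i,j)$, by decreasing $j$;
- the centre $o$;
- the crossings $(h,i)$, by decreasing $h$;
- the sink $t_i$.

Consecutive nodes $a,a'$ of a route are joined by the edge $a^-a'^+$, called a *step*. Let $Q_i$ be the resulting path from $s_i^-$ to $t_i^+$.

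For $r\in[n+1]$ put
$$A_{s_i}(r)=k[r\ge i],\quad A_{t_i}(r)=k[r>i],\quad A_o(r)=3r,\quad A_{(i,j)}(r)=3r+B_{ij}(r).$$
The table defines $B_{ij}$, and also lists $D_{ij}(r)=B_{ij}(i)-B_{ij}(r)$. We put $B_o=D_o=0$.

| | $r\le i$ | $i<r\le j$ | $j<r\le n$ | $r=n+1$ |
|---|---|---|---|---|
| $B_{ij}(r)$ | $3(j-i)-1$ | $3(j-r)$ | $1$ | $2(j-i)-1$ |
| $D_{ij}(r)$ | $0$ | $3(r-i)-1$ | $3(j-i)-2$ | $j-i$ |

A step from $a$ to $a'$ on route $i$ has
$$\beta=A_{a'}(i)-A_a(i)+[a=s_i].$$

The instance $G$ consists of two copies of the gadget and $2n$ *links*. Number the sources and sinks of the second copy $n+1,\dots,2n$. The links are the edges $t_i^+s_{i+1}^-$ $(i<2n)$ with $b=0$, and $t_{2n}^+s_1^-$ with $b=-1$. The objective is
$$F=k\sum\{\sigma_e: e\text{ is a node edge or a link}\}.$$

This instance is normalised, and $|I|=4n$. The first step of route $n$ has $\beta=1-n$, and the last step of route $1$ has $\beta=-3$. Since $\gcd(n-1,3,4n)=1$, the denominator parameter is $k$.

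The *margin* of a step from $a$ to $a'$ is $m(r)=A_{a'}(r)-A_a(r)-\beta$. On route $i$ we have $m(i)=-[a=s_i]$.

**Lemma 4.2.** *Consider a step from $a$ to $a'$, and let $r\in[n+1]$ differ from the index of its route. Then $m(r)\ge0$. Moreover, $m(r)\ge1$ if $r=n+1$ or if $a$ lies on route $r$.*

*Proof.* There are four kinds of steps.

*First step of route $i$.* Here $m(r)=3(r-i)-1-D_{a'}(r)+k[r<i]$. For $r<i$ this is at least $k-3n+2$. For $i<r\le n$ it is nonnegative by the table. For $r=n+1$ it is at least $2$, as $D_{a'}(n+1)\le n-i$. The source lies on no other route.

*Other steps before the centre on route $i$.* Here $a=(i,j')$ and $m=D_{ij'}-D_{a'}$. If $a'=o$, the table gives the claim. If $a'=(i,j)$, then $j<j'$. The margin is $0$ for $r\le j$, is $3(r-j)+1$ for $j<r\le j'$, is $3(j'-j)$ for $j'<r\le n$, and is $j'-j$ for $r=n+1$.

*Steps after the centre on route $j$, except the last.* Here $a'=(h,j)$ and $m=B_{hj}-B_a$. If $a=o$, then $m(r)\ge1$ for all $r\ne j$. If $a=(i,j)$, then $h<i$. The margin is $3(i-h)$ for $r\le h$, is $3(i-r)+1$ for $h<r\le i$, is $0$ for $i<r\le n$, and is $2(i-h)$ for $r=n+1$.

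*Last step of route $j$.* Here $m(r)=3(j-r)-B_a(r)+k[r>j]$. For $r>j$ we have $B_a(r)\le2(j-1)$, so $m(r)\ge n+j-1$. Let $r<j$. If $a=o$, then $m(r)\ge3$. If $a=(i,j)$, the margin is $3(i-r)+1$ for $r\le i$ and $0$ for $i<r<j$. ∎

Let $\lambda_1,\dots,\lambda_n\ge0$ have sum $\frac12$, put $\lambda_{n+1}=\frac12$, and let $0\le\alpha\le\frac12$. For a vertex $v\in\{a^+,a^-\}$ of the gadget put
$$\bar Y(v)=\sum_{r=1}^{n+1}\lambda_rA_a(r)+\alpha[v=o^+].$$
Let $x(\lambda,\alpha)$ have scaled coordinates $\bar Y$ on the first copy and $\bar Y-k/2$ on the second. For a subgraph $K$ of the gadget, put $X(K)=\{i:Q_i\subseteq K\}$.

**Lemma 4.3.** *We have $F(x(\lambda,\alpha))=2\alpha$. Let $K\subseteq G$ meet the two copies in $K_1$ and $K_2$. If $\lambda(X(K_1))\le\alpha$ and $\lambda(X(K_2))\le\alpha$, then $x(\lambda,\alpha)\in\operatorname{conv}S(K)$.*

*Proof.* Consider one copy $K_c$, and write $X=X(K_c)$. Put $\xi_v=0$ on the vertices of sources and sinks. For any other vertex $v$ and $r\in[n]$, put $\xi_v(r)=1$ if both of the following hold, and $\xi_v(r)=0$ otherwise:

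- $v$ lies on $Q_r$, and the part of $Q_r$ from $s_r^-$ to $v$ is contained in $K_c$;
- if $r\in X$, then $v$ comes no later than $o^+$ on $Q_r$.

Put
$$\xi_v(n+1)=2\Bigl(\alpha[v=o^+]-\sum_{r=1}^n\lambda_r\xi_v(r)\Bigr).$$
Then $\xi_v(n+1)\ge-1$ always, and $\xi_v(n+1)\le0$ for $v\ne o^+$. Define $Y_c^r(v)=A_a(r)+\xi_v(r)$ for $v\in\{a^+,a^-\}$. By construction $\sum_r\lambda_rY_c^r=\bar Y$, and the integral vertices have values in $\{0,k\}$. We check the edges of $K_c$ at the point $Y_c^r$.

On a node edge other than $o^+o^-$, the two ends have the same $\xi$. On $o^+o^-$ the scaled slack is $[r\in X]$ for $r\le n$, and $2(\alpha-\lambda(X))\ge0$ for $r=n+1$.

A step from $a$ to $a'$ on route $i$ has scaled slack $m(r)+\xi_{a'^+}(r)-\xi_{a^-}(r)$. For $r\ne i$ this is nonnegative by Lemma 4.2. Now let $r=i$.

- On the first step, $m(i)=-1$ and $\xi_{a'^+}(i)=1$.
- On an inner step, $m(i)=0$ and the two values of $\xi$ agree.
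- On the last step, $m(i)=0$ and $\xi_{a^-}(i)=0$, because either an earlier edge of $Q_i$ is missing or $i\in X$.

So every $Y_c^r$ is feasible for $K_c$.

Now take the $2n$ points
$$(Y_1^r,\ Y_2^{n+1}-k)\qquad\text{and}\qquad(Y_1^{n+1},\ Y_2^r),\qquad r\in[n],$$
each with weight $\lambda_r$. Their weighted sum is $x(\lambda,\alpha)$. The formulas for $A_{s_i}$ and $A_{t_i}$ show that all links are tight at each of them. So they lie in $S(K)$. Finally, at $x(\lambda,\alpha)$ only the two centre edges contribute to $F$, and each contributes $\alpha$. ∎

Put $\Delta_i=y(s_i^+)-y(t_i^-)$. Let $N_c$ be the sum of the scaled slacks $k\sigma_e$ of the node edges in copy $c$. The next lemma is a form of the mixing inequality of Günlük and Pochet [GP01].

**Lemma 4.4.** *If $X$ is a stable set of routes in copy $c$, then $N_c\ge\sum_{i\in X}\Delta_i$ holds on $R$.*

*Proof.* We may assume that $X\ne\emptyset$. Let $T$ consist of the paths $Q_i$ $(i\in X)$ and the node edges of their sources and sinks. These routes meet only at the centre, so $T$ is a tree. Take a point of $S(T)$.

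Let $M^+$ be $Y(o^+)$ plus the scaled slacks of all node edges of $T$ before the centre. Let $M^-$ be $Y(o^-)$ minus those after the centre. Then $M^+-M^-\ge0$ is the total scaled slack of the node edges of $T$.

Along route $i$, the values $\beta$ sum to $3i+1-k$ before the centre and to $-3i$ after it. Hence
$$M^+\ge k\bigl(y(s_i^+)-1\bigr)+3i+1,\qquad M^-\le k\,y(t_i^-)+3i.$$
So $[M^-,M^+]$ contains the interval $[kz+3i,\ kz+3i+1]$ for each integer $z$ with $y(t_i^-)\le z<y(s_i^+)$. These unit intervals have integer ends and are distinct, since the numbers $3i$ are distinct modulo $k$. Therefore $M^+-M^-\ge\sum_{i\in X}\Delta_i$.

This linear inequality extends to $\operatorname{conv}S(T)\supseteq R$. The remaining slacks in $N_c$ are nonnegative on $R$. ∎

*Proof of Theorem 1.2.* Write $\chi=\chi_f(H)$.

*Upper bounds.* Apply Lemma 4.3 with $\alpha=0$ to single edges $K$. This gives a point of $P(G)$ with $F=0$, and $F\ge0$ on $P(G)$, so $z_P=0$. With $\alpha=\frac12$ and $K=G$ it gives $z_S\le1$.

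By linear programming duality there is $\lambda\ge0$ on $[n]$ with sum $\frac12$ and $\lambda(X)\le1/(2\chi)$ for all stable $X$. If $ij$ is an edge of $H$, then $Q_i\cup Q_j$ contains a cycle through the centre and the crossing of $i$ and $j$. So $X(K_1)$ and $X(K_2)$ are stable for every forest $K$. Lemmas 2.1 and 4.3 with $\alpha=1/(2\chi)$ give $z_R\le1/\chi$.

*Lower bounds.* Let $L$ be the sum of the slacks $\sigma_e$ of the links, so that $F=N_1+N_2+kL$. On $P(G)$,
$$\sum_{i=1}^{2n}\Delta_i\ge\sum_{i=1}^{2n}\bigl(y(s_i^-)-y(t_i^+)\bigr)=1-L.$$
At a point of $S(G,I)$, either $L\ge1$ or some $\Delta_i\ge1$. In the second case Lemma 4.4 with $X=\{i\}$ gives $F\ge1$. So $z_S=1$.

Next take weights on the stable sets, of total $\chi$, that cover each vertex of $H$ exactly once. Summing Lemma 4.4 with these weights over both copies gives $\chi(N_1+N_2)\ge1-L$ on $R$. Hence $F\ge(1-L)/\chi+kL\ge1/\chi$, and $z_R=1/\chi$.

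*Hardness.* The chromatic number lies between $\chi_f$ and $(1+\ln n)\chi_f$ [Lov75]. Approximating it within $n^{1-\delta}$ is NP-hard for every $\delta>0$ [Zuc07]. A $k^{1-\varepsilon}$-approximation of $z_R-z_P$ would approximate it within $(4n)^{1-\varepsilon}(1+\ln n)$, which is at most $n^{1-\varepsilon/2}$ for large $n$. ∎

## 5 The matching upper bound

*Proof of Proposition 1.3.* By duality the objective equals $z_P+\sum_ef_e\sigma_e$ for some $f\ge0$. Fix $\bar y\in R$ and write $\bar\sigma_e=\sigma_e(\bar y)$. It suffices to find, for $\rho=k$ and for $\rho=|I|$, a point of $\operatorname{conv}S(G,I)$ with $\sigma_e\le\rho\bar\sigma_e$ for all $e$.

We use a standard fact. Suppose that a feasible system of difference constraints becomes infeasible when some variables are fixed. Then some chain of constraints between two fixed variables has a violated sum.

*The factor $k$.* We seek profiles that are flat with mean $\bar y_v$ for $v\in I$ and satisfy
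$$0\le g_u(r)-g_v(r-\beta_{uv})\le k\bar\sigma_{uv}\qquad(uv\in E,\ r\in\mathbb Z).\tag{4}$$
By Lemma 2.2 and (2), their means form the required point.

If we drop the conditions on $I$, then $g_v^0(r)=\bar y_v-r/k$ is a solution, and the middle term of (4) equals $\bar\sigma_{uv}$. So if the full system is infeasible, there is a violated chain of rows (4) and monotonicity rows. Choose one with the fewest rows (4).

Suppose that a segment containing such rows starts and ends at the same vertex $v$. Its sum is $g_v(r)-g_v(r')\ge-k\tau$, where $\tau\ge0$ is the sum of $\bar\sigma_e$ over the upper bounds used. Evaluating the segment at $g^0$ gives $r-r'\le k\tau$. But monotonicity and periodicity alone give
$$g_v(r)-g_v(r')\ge-\max\{0,r-r'\}\ge-k\tau.$$
So the segment can be replaced by monotonicity rows, contrary to the choice of the chain.

Hence the chain lies on a path $T$ of $G$. The profiles that show $\bar y\in\operatorname{conv}S(T)$ satisfy (4) on $T$, by (1) and (2). This is a contradiction.

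*The factor $|I|$.* Put $\lambda=1/|I|$. The vector $(\lfloor\bar y_v+\theta\rfloor)_{v\in I}$ has a constant value $z$ on some half-open $\theta$-interval of length $\lambda$. Hence
$$\bar y_v-\bar y_{v'}\ge z_v-z_{v'}-1+\lambda\qquad(v,v'\in I).$$
We seek $y$ with $y_I=z$ and $0\le\sigma_e(y)\le\bar\sigma_e/\lambda$ for all $e$. Without the condition $y_I=z$, the point $\bar y$ is a solution.

Along a path $T$ from $v'\in I$ to $v\in I$, write $y_v-y_{v'}=\kappa+p(y)-p'(y)$. Here $\kappa$ is a constant, $p$ sums the slacks of the edges traversed from $V$ to $U$, and $p'$ sums the others. If no solution exists, some such path has
$$\gamma:=z_v-z_{v'}-\kappa>p(\bar y)/\lambda.$$
The quantity $D=y_v-y_{v'}-(z_v-z_{v'})+1$ is an integer on $S(T)$, and $D(\bar y)\ge\lambda$. On $S(T)$ we have $p\ge0$ and $p\ge D-1+\gamma$.

If $\gamma\le1$, these imply the mixed-integer rounding inequality $p\ge\gamma D$, so $p(\bar y)\ge\lambda\gamma$. If $\gamma>1$, then $p(\bar y)\ge\lambda-1+\gamma\ge\lambda\gamma$. Both cases contradict $\gamma>p(\bar y)/\lambda$. ∎

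**Remark 5.1.** The first half of the proof also recovers Conforti's observation that $R=\operatorname{conv}S(G,I)$ for $k=2$. Write the solution of (4) as $g_v(r)=\bar y_v+\frac14-\frac r2+h_v(r)$, where $h_v$ has period $2$. The conditions become
$$|h_u(r)-h_v(r-\beta_{uv})|\le\bar\sigma_{uv},\qquad|h_v(0)-h_v(1)|\le\tfrac12,$$
together with $h_v(1)=-h_v(0)=\frac14$ for $v\in I$. They are preserved when $h_v(r)$ is replaced by $\frac12(h_v(r)-h_v(r+1))$. The new profiles have means $\bar y$.

## 6 Concluding remarks

**Status in terms of $k$.** For $k\le2$ the subtree relaxation equals the hull and has a formulation of linear size. For each $k\ge3$ it is NP-hard and can have extension complexity $2^{\Omega(N/\log N)}$. So the relaxation becomes intractable at exactly the denominator at which the conjecture fails. For bounded degree the exponent is optimal up to the logarithm, since there are only $2^{O(N)}$ subgraphs.

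**Open questions.** Both reductions use an unbounded number of integral vertices, and we have not determined the complexity of $R$ when $|I|$ is fixed. Theorem 1.2 needs a growing denominator. We do not know whether $z_R-z_P$ has an approximation scheme for fixed $k$. Unlike Theorem 1.1, it is proved only for trees, and not for larger classes $\mathcal C$.

**Scope and priority.** We know of no earlier result on the complexity of $R$. Lemma 2.2 is due to [CDEW09]. Fixing the profile of a continuous hub by a pendant integral vertex is the normalisation device of [Fer26, Section 4]. The spine of Section 3 adapts the classical hardness proof for paths avoiding forbidden pairs [GMO76]. Comparing relaxations by scaling, as in Section 5, follows Goemans [Goe95]. No proof depends on a computation.
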